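# How Much of the Gossip Bias Can Sharpness-Aware Minimization Remove?

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized learning on heterogeneous data, each local model leans toward its own data, and the consensus model is biased. SADDLe counters this with the ascent step of Sharpness-Aware Minimization (SAM), yet its convergence bound is best at perturbation radius zero. We determine what a positive radius can achieve. Let $s$ and $v$ be the mean and variance of the spectrum of a discounted Green's function of the graph. For strongly convex losses placed at random on $n$ agents with lazy gossip, the worst-case bias is $\Theta(s)$ without SAM. An explicit radius lowers it to $\Theta(v+\sqrt{v/n})$, and no small perturbation of the form "function of the local Hessian times local gradient" does better. The constants do not depend on the graph, and the learning rate may exceed the spectral gap. The gain is bounded on rings, logarithmic on two-dimensional tori, and polynomial on higher-dimensional tori and expanders. We also prove a non-convex stochastic bound for Q-SADDLe in which a positive radius reduces the heterogeneity term.

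## 1. Introduction

Decentralized algorithms train a model over a peer-to-peer graph by alternating gradient steps with gossip averaging. With a constant learning rate and non-IID data, Decentralized Parallel SGD (DPSGD) [2] settles away from the global minimizer. So do its refinements, Quasi-Global Momentum (QGM) [3] and Neighborhood Gradient Mean (NGM) [4].

Choudhary, Aketi and Roy [1] combine these methods with SAM [5]. Their algorithms, Q-SADDLe and N-SADDLe, gain up to 20% in test accuracy on rings and tori, which the authors attribute to less local over-fitting. Their theory does not show a gain, since the radius $\rho$ enters it only as an added error of order $L^2\rho^2$. This suggests a question: *Can the ascent step undo the local over-fitting that gossip leaves behind, and if so, at which radius and on which graphs?*

Part of an agent's displacement from consensus is its own gradient, returning to it through the network. An ascent step of the right length removes this part. The rest comes from other agents' gradients, and it sets the limit. Our results are as follows.

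- We expand the bias and the local over-fitting gap of D-, Q-, N- and compressed Q-SADDLe uniformly over graphs. One radius cancels the leading term of both (Theorem 1).
- We find the best achievable bias up to constants (Theorem 2).
- For non-convex losses, we replace the penalty $\rho^2$ of [1] by the squared deviation of the radius from its ideal value (Theorem 3, Corollary 4).
- We characterize the graph families on which the gain is unbounded (Corollary 5). The ring and the torus fall on opposite sides.

## 2. Related Work

**Data Heterogeneity.** The closest analysis is by Versini, Mangold and Dieuleveut [6]. They expand the bias of DPSGD to first order in the learning rate $\eta$ and cancel it by extrapolating between two runs. For spectral gap $\lambda$, they need $\eta L\lesssim\lambda$ and obtain a remainder $O(\eta^2/\lambda^2)$. Theorem 1 removes this restriction and gives a remainder that depends on the whole spectrum. Exact Diffusion and related methods remove the bias altogether using extra state [7]. We do not compete with them, since we ask what the stateless ascent step can do.

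**Graph Spectra.** Vogels et al. [8] and Takezawa et al. [9] show that the effect of gradient noise depends on all eigenvalues of the mixing matrix. We obtain a statement of this kind for the heterogeneity bias, with a matching lower bound.

**Sharpness-Aware Minimization.** A constant radius can create an error floor [10]. Zhu et al. [11] relate DPSGD itself to average-direction SAM. In server-based learning with local steps, Dandi et al. [12] displace clients along gradient differences to counter client drift. Lim et al. [13] argue by backward error analysis that SAM partly offsets that drift. The idea that ascent opposes drift therefore belongs to [12, 13]. We know of no earlier guarantee that a positive radius reduces the bias caused by gossip. Subtracting a site's own influence is the classical Onsager correction [14].

## 3. Background

There are $n\ge4$ agents with losses $f_i$, and the objective is $f=\frac1n\sum_if_i$. The mixing matrix $W$ is symmetric and doubly stochastic, with eigenvalues $1=w_1>w_2\ge\dots\ge w_n$. Put $P=I-\mathbf 1\mathbf 1^\top/n$.

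We write $|\cdot|$ for the Euclidean or Frobenius norm. For an array $Y=(Y_i)_{i\le n}$, its average is $\bar Y$, and $\|Y\|^2=\langle Y,Y\rangle=\frac1n\sum_i|Y_i|^2$. Matrices of size $n\times n$ act on the agent index.

A perturbation rule $\xi_i(x)$ defines the SAM gradient $\phi_i(x)=\nabla f_i(x+\xi_i(x))$. If $G^t$ is the array of SAM gradients, Q-SADDLe with momenta $\beta,\mu\in[0,1)$ is

$$x^{t+1}=W\big(x^t-\eta(\beta m^t+G^t)\big),\qquad m^{t+1}=\mu m^t+(1-\mu)\frac{x^t-x^{t+1}}{\eta}.\tag{1}$$

D-SADDLe is the case $\beta=0$. Comp Q-SADDLe gossips compressed copies of the models at averaging rate $\gamma$. N-SADDLe averages the neighbors' SAM gradients, evaluated at the agent's own model.

With exact gradients, the stationary states of all four algorithms solve

$$Px=-K\psi,\qquad \bar\psi=0,\qquad \psi_i=\sum_jU_{ij}\phi_j(x_i),\tag{2}$$

with the following matrices, where $^+$ is the pseudoinverse.

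| Method | Kernel $K$ | $U$ |
|---|---|---|
| D-SADDLe, Q-SADDLe | $\eta W(I-W)^+$ | $I$ |
| Comp Q-SADDLe | $\frac\eta\gamma(I-W)^+$ | $I$ |
| N-SADDLe | $\frac{\eta}{\gamma(1-\beta)}(I-W)^+$ | $W$ |

Indeed, at rest the QGM buffer vanishes and the NGM buffer equals $\psi/(1-\beta)$. The compressed copies are then exact, because a contractive compressor can return zero almost surely only on input zero.

We call a solution of (2) an *equilibrium*. The baselines have $\xi_i=0$. When $U=I$, our steady-state results allow any symmetric kernel with $K\mathbf 1=0$.

## 4. Methodology

### 4.1 Self-Influence

Let $\ell$ be the strong convexity constant of the losses. Define the discounted Green's function

$$\Gamma=K(I+\ell K)^{-1}.$$

For Q-SADDLe, $\Gamma=\eta\sum_{t\ge1}(1-\eta\ell)^{t-1}W^tP$. Its diagonal counts discounted excess returns of the random walk.

Let $a_k,u_k$ be the $n-1$ joint eigenvalues of $\Gamma,U$ on $\mathbf 1^\perp$, and set

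$$s=\operatorname{mean}_k(u_k^2a_k),\qquad v=\operatorname{var}_k(u_k^2a_k),\qquad q=\operatorname{mean}_k(u_k^2a_k^2).$$

We call $s$ the *self-influence*. We always have $s^2\le q$, and $q=s^2+v$ when $U=I$.

### 4.2 Perturbation Rules

We consider three rules.

- **Fixed radius**, as in [1]: $\xi_i=\rho\nabla f_i(x)/|\nabla f_i(x)|$. At a zero gradient, any vector of norm at most $\rho$ is allowed.
- **Proportional radius** [15]: $\xi_i=c\nabla f_i(x)$.
- **Exact ascent**: $\xi_i$ is the unique solution of $\xi=c\nabla f_i(x+\xi)$, where $|c|<1/L$.

For $c>0$, exact ascent maximizes $f_i(x+\xi)-|\xi|^2/(2c)$. It therefore solves the inner problem of SAM exactly, on the ball of radius $|\xi_i|$.

A rule is *spectral* if, on quadratic losses, $\xi_i=\chi(\nabla^2f_i)\nabla f_i(x)$ for a scalar function $\chi$ shared by all agents. This class contains the last two rules and every fixed sequence of unnormalized ascent or descent steps.

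## 5. Convergence Rate Analysis

### 5.1 The Steady State

**Assumption 1 - Regularity:** $\ell I\preceq\nabla^2f_i\preceq LI$ with $\ell>0$, and each $\nabla^2 f_i$ is $M$-Lipschitz.

Let $x^*$ minimize $f$. Write $g_i=\nabla f_i(x^*)$, $H_i=\nabla^2f_i(x^*)$, $H=\nabla^2f(x^*)$ and $\xi_i^*=\xi_i(x^*)$.

**Assumption 2 - Bounded Heterogeneity:** $|g_i|\le\delta$ and $|H_i-H|\le\delta$.

**Assumption 3 - Random Placement:** The $n$ losses are assigned to the nodes by a uniformly random permutation.

The losses themselves are arbitrary. Any partition scheme that treats agents symmetrically satisfies Assumption 3, conditionally on the datasets it produces. We write $\operatorname{rms}(Y)=(\mathbb E|Y|^2)^{1/2}$ over the placement, and we call $\operatorname{rms}(\bar x-x^*)$ the *bias*.

A rule has *size* $\tau$ if $|\xi_i^*|\le\tau$ and $|\xi_i(x)-\xi_i^*|\le\tau|x-x^*|$ for all $i,x$. The proportional rule has size $O(|c|)$. The fixed radius has size $\rho\max(1,2L/\min_i|g_i|)$.

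In this subsection, constants depend only on $\ell,L,M,\delta$.

**Theorem 1.** *Let Assumptions 1–3 hold and $K\succeq-I/(2L)$. For a rule of size $\tau\le\ell/(2L)$, every equilibrium satisfies*

$$H(\bar x-x^*)=\frac1n\sum_iH_i(sg_i-\xi_i^*)+R_1,\tag{3}$$

$$f(\bar x)-\frac1n\sum_{i,j}U_{ij}f_j\big(x_i+\xi_j(x_i)\big)=\frac1n\sum_ig_i^\top(sg_i-\xi_i^*)+R_2,\tag{4}$$

*where*

$$\operatorname{rms}(R_1)+\operatorname{rms}(R_2)\le C\big(q+\sqrt{v/n}+\tau^2\big).$$

*For D-SADDLe with $\eta\le1/L$, (3) also holds at every limit point of the iterates, from any initialization.*

The condition on $K$ holds for all four algorithms when $\eta\le1/L$, whatever the spectral gap.

Equation (4) quantifies local over-fitting. Without SAM, the local models appear better than the consensus model by $s\|g\|^2$ to leading order. The proportional rule with $c=s$, that is, the radius

$$\rho_i=s\,|\nabla f_i(x_i)|,$$

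cancels this gap and the leading bias together. It needs no extra communication.

The fixed radius of [1] does the same when $s\ge0$ and the norms $|g_i|$ are equal. In general, the choice $\rho=s\cdot\operatorname{mean}_i|g_i|$ leaves a leading term in (3) of at most $Ls$ times the standard deviation of the $|g_i|$.

The next theorem identifies the optimum.

**Theorem 2.** *Let Assumptions 1–3 hold, $U=I$ and $K\succeq-I/(4L)$. There are positive constants $C,s_0,c_1,\chi_0$ such that the following hold.*

*(a) Without perturbation, the bias is at most $C(|s|+v+\sqrt{v/n})$. This is $O(s)$ if $K\succeq0$.*

*(b) If $|s|\le s_0$, there is a $c^*$ between $0$ and $2s$ for which the kernel $K-c^*P$ has zero self-influence. Exact ascent with coefficient $c^*$ has a unique equilibrium, and its bias is at most*

$$C\big(v+\sqrt{v/n}\big).$$

*(c) Let $n\ge8$ be divisible by $4$. There are quadratic losses on $\mathbb R^6$, independent of $K$, with $\ell=2$, $L=4$ and $\delta=2$, on which both bounds are attained. The unperturbed bias is at least $c_1(|s|+v+\sqrt{v/n})$. Every spectral rule with $|\chi|\le\chi_0$ on $[2,4]$ has bias at least*

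$$c_1\big(v+\sqrt{v/n}\big).$$

Some bound on $\chi$ is necessary in (c), because a large perturbation can imitate an arbitrarily small learning rate. By Theorem 1, a single ascent step matches (b) up to an additional $O(s^2)$.

### 5.2 Non-Convex Losses and Stochastic Gradients

We now drop Assumptions 1–3. Run (1) from a common point $x^0$, with $m^0=0$ and

$$\hat g_i^t=\nabla F_i(x_i^t;d_i^t),\qquad \xi_i^t=\rho_i^t\frac{\hat g_i^t}{|\hat g_i^t|},\qquad G_i^t=\nabla F_i(x_i^t+\xi_i^t;d_i^t).$$

The radii are square-integrable real numbers that may depend on the past and on the current sample. If $\hat g_i^t=0$, any unit direction is used.

**Assumption 4 - Stochastic Setting:**
- Sample gradients are $L$-Lipschitz, unbiased, and of variance at most $\sigma^2$. Samples are independent across agents and steps.
- Each $\nabla^2f_i$ is $M$-Lipschitz, and $f(x^0)-\inf f\le\Delta$.
- $\frac1n\sum_i|\nabla f_i-\nabla f|^2\le\delta^2$ everywhere.
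- $w_2,\dots,w_n\in[w_-,1-\lambda]$, where $0<\lambda\le1$ and $w_->-\frac{1+\mu}{1+\mu+2\beta(1-\mu)}$.

For the values $\beta=\mu=0.9$ used in [1], the last condition allows $w_-=-0.9$. With $K=\eta W(I-W)^+$, define

$$\Xi(c)=\sup_x\Big|\frac1n\sum_{i,j}(K-cP)_{ij}\nabla^2f_i(x)\nabla f_j(x)\Big|,\qquad \mathcal E(c)=\frac1{nT}\sum_{t<T}\sum_i\mathbb E\big(\rho_i^t-c|\hat g_i^t|\big)^2.$$

**Theorem 3.** *Under Assumption 4, there are $\theta_0,C>0$ depending only on $\beta,\mu,w_-$ with the following property. If $\theta:=\eta L/\lambda\le\theta_0$, then for every $|c|\le\eta/\lambda$,*

$$\begin{aligned}\frac1T\sum_{t<T}\mathbb E|\nabla f(\bar x^t)|^2\le C\Big[&\frac\Delta{\eta T}+\frac{\theta^2\delta^2}{\lambda T}+\frac{\eta L\sigma^2}n+L^2\Big(\frac{\eta^2}\lambda+c^2\Big)\sigma^2\\&+\Xi(c)^2+L^2\mathcal E(c)+\theta^4\Big(\delta^2+\frac{\sigma^2}n+\frac{M^2\delta^4}{L^4}\Big)\Big].\end{aligned}$$

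The bound in [1] contains the persistent terms $\theta^2\delta^2+L^2\rho^2$. Up to order $\theta^4$, they are replaced here by $\Xi(c)^2+L^2\mathcal E(c)$. The radius $\rho_i^t=c|\hat g_i^t|$ makes $\mathcal E(c)=0$.

Under label skew, $\Xi$ is small as well. Suppose $f_i=\sum_{y=1}^Jp_{iy}f^{(y)}$, where $p_i$ lists the class proportions at agent $i$. Suppose also that the class losses are twice differentiable and $L$-smooth, with $|\nabla f^{(y)}-\nabla f|\le\delta$.

**Corollary 4.** *(a) Under random placement, $\mathbb E\,\Xi(s)^2\le32J^2L^2\delta^2v/n$, where $s,v$ are computed with $\ell=0$.*

*(b) If $J=2$, then every graph and placement admits a $c$ with $\Xi(c)=0$. For $\sigma=0$, the radius $c|\hat g_i^t|$ and $\eta\propto T^{-1/5}$ give the rate $O(T^{-4/5})$.*

*(c) Fix $W$ and a balanced $p\in\{\pm1\}^n$ with $p^\top Kp\ne0$. For each $T\ge2$, there is a two-class problem with $\sigma=0$ on which $\rho=0$ gives $\Omega(T^{-2/3})$ for every constant $\eta\le\eta_0$. The constant $\eta_0$ and the problem constants do not depend on $T$.*

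## 6. Evaluation on Graph Topologies

Take Q-SADDLe with $W\succeq0$ and $K\neq0$. By Theorem 2, the best radius reduces the worst-case bias by a factor of order

$$\text{gain}=\frac{s}{v+\sqrt{v/n}}.$$

**Corollary 5.** *Along a sequence of graphs with $n\to\infty$, the $\eta\to0$ limit of the gain diverges if and only if*

$$\frac{\sum_{k\ge2}w_k/(1-w_k)}{w_2/(1-w_2)}\to\infty.$$

*For the lazy random walk, the worst-case biases have the following orders.*

| Graph | $\eta\to0$ first: no SAM | Best radius | $n\to\infty$ first: no SAM | Best radius |
|---|---|---|---|---|
| Ring | $\eta n$ | $\eta n$ | $\sqrt\eta$ | $\sqrt\eta$ |
| 2D torus | $\eta\log n$ | $\eta$ | $\eta\log\frac1\eta$ | $\eta$ |
| 3D torus | $\eta$ | $\eta n^{-1/3}$ | $\eta$ | $\eta^{3/2}$ |
| 4D torus | $\eta$ | $\eta\sqrt{(\log n)/n}$ | $\eta$ | $\eta^2\log\frac1\eta$ |
| Higher tori, fixed-degree regular expanders | $\eta$ | $\eta/\sqrt n$ | $\eta$ | $\eta^2$ |

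On an expander, adding agents does not reduce the bias of QGM. With the right radius, the first-order bias falls as $1/\sqrt n$. On a ring, other agents contribute as much bias as the agent itself, so the worst-case gain is only a constant. In every row $s^2=O(v)$, so one ascent step attains the stated order.

## 7. Conclusion

The ascent step in SADDLe can remove an agent's own influence on its model, a benefit that does not rely on flatness. The mean of the Green spectrum gives the right radius, and its variance gives the bias that remains.

The results have limits. Theorems 1 and 2 use exact gradients, and except for D-SADDLe they describe equilibria rather than trajectories. The lower bound covers spectral rules, which exclude the normalized one. We have not treated Comp N-SADDLe, and we have not measured how much of the accuracy gain in [1] this mechanism explains.

# Appendix

## A. Theoretical Analysis

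We begin with a classical second-moment computation for permutation statistics.

**Lemma 6.** *Let $B$ be symmetric, with $B\mathbf 1=0$ and $\operatorname{tr}B=0$. Let $N$ have vector entries of norm at most $1$, with zero row and column sums. For a uniform permutation $\pi$, put $Q=\sum_{i,j}B_{ij}N_{\pi(i)\pi(j)}$.*

*(i) $\mathbb EQ=0$ and $\mathbb E|Q|^2\le8|B|^2$.*

*(ii) Suppose $n\ge8$ and $N=pp'^\top$, where $\mathbf 1,p,p'$ are mutually orthogonal sign vectors. Then $\mathbb EQ^2\ge|B|^2$.*

*Proof:* The admissible matrices $B$ form the orthogonal sum of

$$V_1=\{P\operatorname{diag}(z)P:z\perp\mathbf 1\},\qquad V_2=\{B=B^\top:B\mathbf 1=0,\ \operatorname{diag}B=0\}.$$

These are the inequivalent, absolutely irreducible representations $(n-1,1)$ and $(n-2,2)$ of the symmetric group [16]. Denote projections onto them by subscripts. For scalar entries, Schur orthogonality gives $\mathbb EQ=0$ and

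$$\mathbb EQ^2=\frac{|B_1|^2|N_1|^2}{n-1}+\frac{2|B_2|^2|N_2|^2}{n(n-3)}.$$

For $z\perp\mathbf 1$ we have $|P\operatorname{diag}(z)P|^2=(1-2/n)|z|^2$. Hence $|N_1|^2=\frac n{n-2}|P\operatorname{diag}N|^2$.

For (i), sum over the coordinates of the entries and use $|N_1|^2\le n^2/(n-2)$ and $|N_2|^2\le n^2$.

For (ii), the symmetric part of $N$ lies in $V_1\oplus V_2$ and has squared norm $n^2/2$. Also $|N_1|^2=n^2/(n-2)$. The coefficients of $|B_1|^2$ and $|B_2|^2$ are therefore $\frac{n^2}{(n-1)(n-2)}$ and $\frac{n(n-4)}{(n-2)(n-3)}$. Both are at least $1$. ∎

We need one consequence. Let $S\succeq0$ with $S\mathbf 1=0$, and let $Y$ be a randomly permuted array with $\bar Y=0$ and $|Y_i|\le\delta$. Write $S=\frac{\operatorname{tr}S}{n-1}P+B$. Since $|B|\le|S|\le\operatorname{tr}S$, Lemma 6(i) gives

$$\operatorname{rms}\langle Y,SY\rangle\le4\delta^2\,\frac{\operatorname{tr}S}{n-1}.\tag{5}$$

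The next lemma controls an equilibrium without using the spectral gap.

**Lemma 7.** *In the setting of Theorem 1, the array $y_i=x_i-x^*$ satisfies*

$$Py=-\Gamma Ug-\Gamma r,\qquad \|y\|+\|r\|\le C(\|\Gamma Ug\|+\tau)$$

*for some array $r$.*

*Proof:* Let $A$ be block diagonal with blocks $A_i=\sum_jU_{ij}\int_0^1\nabla^2f_j(x^*+ty_i)\,dt$. Then $\ell I\preceq A\preceq LI$, and

$$\psi=Ug+Ay+e,\qquad\|e\|\le L\tau(1+\|y\|).$$

Put $y^0=-\Gamma Ug$ and $\psi^0=Ug+\ell y^0$. These satisfy $Py^0=-K\psi^0$ and $\bar\psi^0=0$.

Let $z=y-y^0$ and $p=\psi-\psi^0$. Then $p=Az+b$, where $b=(A-\ell I)y^0+e$. Since $\bar p=0$,

$$\langle z,p\rangle=-\langle Kp,p\rangle\le\frac{\|p\|^2}{2L}\le\tfrac12\langle A^{-1}p,p\rangle.$$

Substituting $p=Az+b$, the cross terms cancel and $\langle z,Az\rangle\le\langle b,A^{-1}b\rangle$. Thus $\ell\|z\|\le\|b\|$. With $L\tau\le\ell/2$, this gives $\|y\|\le\frac{2L}\ell(\|y^0\|+\tau)$.

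Finally, (2) rearranges to $Py=-\Gamma(\psi-\ell y)$. Take $r=(A-\ell I)y+e$. ∎

### A.1 Proof for Theorem 1

Let $D_i=H_i-H$ and $\omega=\|\Gamma Ug\|+\|\Gamma UD\|+\tau$. Applying (5) with $S=U\Gamma^2U$ gives

$$\operatorname{rms}(\omega^2)\le C(q+\tau^2).$$

Expand $\bar\psi=0$ around $x^*$. By Lemma 7 and the double stochasticity of $U$,

$$0=H\bar y+\frac1n\sum_i(UD)_iy_i+\frac1n\sum_iH_i\xi_i^*+O(\omega^2).$$

The array $UD$ has mean zero, so we may replace $y$ by $Py=-\Gamma Ug-\Gamma r$ in the second term. In the part containing $r$, move $\Gamma$ onto the other factor, as in Aubin–Nitsche duality:

$$\Big|\frac1n\sum_i(UD)_i(\Gamma r)_i\Big|=\Big|\frac1n\sum_i(\Gamma UD)_ir_i\Big|\le C\omega^2.$$

Therefore

$$H\bar y=\frac1n\sum_{i,j}(U\Gamma U)_{ij}D_ig_j-\frac1n\sum_iH_i\xi_i^*+O(\omega^2).$$

Write $U\Gamma U=sP+B$, so that $B$ is traceless and $|B|^2=(n-1)v$. The part $sP$ contributes $\frac sn\sum_iH_ig_i$. By Lemma 6(i), the part $B$ has root mean square at most $\delta^2\sqrt{8v/n}$. This proves (3).

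For (4), Taylor expansion shows that its left side equals

$$-\langle Ug,y\rangle-\langle g,\xi^*\rangle+O(\omega^2).$$

Repeat the argument with $g_i^\top$ in place of $D_i$.

For the last claim, freeze the perturbations at $\xi_i^*$. The frozen rule also has size $\tau$, and its D-SADDLe update is a $(1-\eta\ell)$-contraction. Let $x^\sharp$ be its fixed point. The true iterates satisfy

$$\|x^{t+1}-x^\sharp\|\le(1-\eta\ell+\eta L\tau)\|x^t-x^\sharp\|+\eta L\tau\|x^\sharp-x^*\|.$$

Every limit point is thus within $\frac{2L\tau}\ell\|x^\sharp-x^*\|=O(\omega^2)$ of $x^\sharp$, and (3) applies to $x^\sharp$. ∎

### A.2 Proof for Theorem 2

For $K\succeq-I/(2L)$, the unperturbed equilibrium exists and is unique. Indeed, (2) is the optimality condition for minimizing $\frac1n\sum_if_i^*(\psi_i)+\frac12\langle K\psi,\psi\rangle$ subject to $\bar\psi=0$. The conjugates $f_i^*$ are $1/L$-strongly convex, so this problem is strongly convex.

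**Part (a).** Apply Theorem 1 with $\tau=0$, using $q=s^2+v$ and $|s|\le1/\ell$. If $K\succeq0$, then $0\le a_k\le1/\ell$. Hence $v\le q\le s/\ell$ and $v/n\le q/n\le s^2$.

**Affine changes of the kernel.** Put $t_k=1-\ell a_k\in(0,4/3]$. Replacing $K$ by $rK-cP$, for scalars $r$ and $c$, maps $t_k$ to

$$t_k'=\frac{t_k}{r+(1-r-\ell c)t_k}.$$

For $(r,c)$ in a fixed small neighborhood of $(1,0)$, the new kernel is $\succeq-I/(2L)$. The derivative of this map also lies in $[1/2,2]$ on $[0,4/3]$. A variance is half the mean squared pairwise difference, so the new variance satisfies

$$v/4\le v'\le4v.\tag{6}$$

**Part (b).** Under exact ascent, the perturbed points are $z=x+c\psi$, with $\psi_i=\nabla f_i(z_i)$. So (2) is equivalent to

$$Pz=-(K-cP)\psi,\qquad\bar\psi=0,\tag{7}$$

and $\bar z=\bar x$. Exact ascent thus has the same consensus model as the unperturbed method with kernel $K-cP$.

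The self-influence of that kernel is

$$s-c\operatorname{mean}_k\frac{t_k^2}{1-\ell ct_k}.$$

We have $\operatorname{mean}_kt_k^2\ge(1-\ell s)^2$. For small $s_0$ and $|c|\le2s_0$, the mean in the display is therefore at least $1/2$. By continuity, there is a root $c^*$ between $0$ and $2s$.

At this root, the new kernel has $s'=0$ and $q'=v'\le4v$. Theorem 1 with $\tau=0$ gives the bound.

**Part (c), the instance.** Let $\mathbf 1,p,p'$ be mutually orthogonal sign vectors. Put $\epsilon=1/12$ and $\vartheta=\sqrt{1-\epsilon^2}$. Each loss is a sum of three two-dimensional quadratic blocks. In one block, its Hessian and its gradient at $x^*=0$ are

$$\begin{pmatrix}h&\epsilon p_i\\\epsilon p_i&6-h\end{pmatrix},\qquad\begin{pmatrix}o_i\\0\end{pmatrix}.$$

The three blocks use $(h,o)=(3+\vartheta,p)$, $(3-\vartheta,p)$ and $(3+\vartheta,p')$. Every local Hessian has only the eigenvalues $2$ and $4$. The placement permutes $p$ and $p'$ together.

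**The unperturbed bias.** We prove the first lower bound for every kernel $K\succeq-I/8$. Here $a_k\in[-1/6,1/2]$.

For $h\in[2,4]$, the matrix $\Gamma_h=K(I+hK)^{-1}$ has eigenvalues

$$a_k(h)=\frac{a_k}{1+(h-2)a_k},$$

with denominators in $[2/3,2]$. Let $s(h)$ and $v(h)$ be their mean and variance. Then

$$|s-s(h)|\le3q,\qquad v(h)\ge v/16,\qquad s(3-\vartheta)-s(3+\vartheta)\ge q/4.\tag{8}$$

The first and last bounds use the identity $a_k(h)-a_k(h')=(h'-h)a_k(h)a_k(h')$. The middle one uses $\partial a_k(h)/\partial a_k\ge1/4$.

Put $\mathcal G_h=\Gamma_h+\mathbf 1\mathbf 1^\top/(nh)$, which has operator norm at most $1/2$. Put $\Sigma=\operatorname{diag}(p)$. By (2), the two coordinate arrays of a block satisfy

$$y_1=-\mathcal G_h(o+\epsilon\Sigma y_2),\qquad y_2=-\epsilon\,\mathcal G_{6-h}\Sigma y_1.$$

Thus $y_1=-\Gamma_ho+\epsilon^2\mathcal G_h\Sigma\mathcal G_{6-h}\Sigma y_1$, and so $\|y_1\|\le2\|\Gamma_ho\|$. Also $(6-h)\bar y_2=-\epsilon\langle p,y_1\rangle$. Combining these,

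$$\big|(6-h)\bar y_2-\epsilon\langle p,\Gamma_ho\rangle\big|\le\epsilon^3\|\Gamma_hp\|\,\|\Gamma_ho\|.$$

Let $b$ be the bias. By (5), the product of norms has root mean square at most $9q$. So in each block,

$$\operatorname{rms}\langle p,\Gamma_ho\rangle\le b':=4b/\epsilon+9\epsilon^2q.$$

In the first two blocks, the expectation of this inner product is $s(h)$, so $|s(h)|\le b'$. By (8),

$$q/4\le2b'=8b/\epsilon+q/8.$$

Hence $q=O(b)$, then $b'=O(b)$, and then $|s|\le b'+3q=O(b)$.

In the third block, $\langle p,Pp'\rangle=0$. Lemma 6(ii) gives $b'\ge\sqrt{(n-1)v(h)}/n$. With (8), we conclude that

$$|s|+q+\sqrt{v/n}\le Cb.\tag{9}$$

Since $v\le q$, this is the first lower bound.

**Spectral rules.** On this instance, $\phi_i=R(H_i)\nabla f_i$ with $R(h)=1+h\chi(h)$. Solve the two equations

$$\frac{1-ch}{r}=\frac1{R(h)},\qquad h\in\{2,4\}.$$

They are linear in $(1/r,c/r)$. For small $\chi_0$, the solution $(r,c)$ is close to $(1,0)$.

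Since $H_i$ has no other eigenvalues, $(I-cH_i)\phi_i=r\nabla f_i$. Hence $\psi_i'=\phi_i(x_i)/r$ satisfies $\psi_i'=\nabla f_i(x_i+c\psi_i')$. As in (7), the array $z=x+c\psi'$ is the unperturbed equilibrium for the kernel $rK-cP$, and $\bar z=\bar x$. Apply (9) to this kernel, and then (6). ∎

### A.3 Proof for Theorem 3

Put $\nu=\mu+\beta(1-\mu)$ and $\tilde\eta=\eta/(1-\beta)$. As in [1, 3], define a virtual sequence by $z^0=x^0$ and $z^{t+1}=z^t-\tilde\eta\bar G^t$.

**Lemma 8.** *The iterates of (1) satisfy*

$$\bar x^t-z^t=\tilde\eta\beta\sum_{j=1}^t\nu^{j-1}\bar G^{t-j},\qquad Px^t=-\eta\sum_{j=1}^th_j(W)PG^{t-j}.$$

*For $w\in[w_-,1)$, the coefficients obey $\sum_jh_j(w)=\frac w{1-w}$ and $|h_j(w)|\le Ce^{-c_0(1-w)j}$, with $c_0>0$.*

*Proof:* On the eigenspace of $W$ with eigenvalue $w$, taking generating functions in (1) gives

$$\sum_{j\ge1}h_j(w)\zeta^{-j}=\frac{w(\zeta-\mu)}{Q_w(\zeta)},\qquad Q_w(\zeta)=\zeta^2-\big(\mu+w(1+\nu-\mu)\big)\zeta+w\nu.$$

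At $w=1$, the right side is $\frac1{1-\beta}\big(\frac1{\zeta-1}-\frac\beta{\zeta-\nu}\big)$. This proves the first identity.

For $w\in[w_-,1)$ we have $|Q_w(0)|<1$, $Q_w(1)=(1-\mu)(1-w)>0$ and $Q_w(-1)>0$. So both roots lie in the open unit disc. Evaluating at $\zeta=1$ gives the stated sum.

Near $w=1$, one root is near $\nu$ and the other is $1-\frac{1-w}{1-\beta}+O((1-w)^2)$. Partial fractions give the decay bound there. Away from $w=1$, the roots are uniformly inside the disc by compactness, and the bound follows as well. ∎

Write $[\![Y]\!]^2=\frac1T\sum_{t<T}\mathbb E\|Y^t\|^2$, identifying a vector with the constant array. Let $\Phi_i^t=\nabla f_i(z^t)$, so that $\|P\Phi^t\|\le\delta$. Decompose $x+\xi-z=V+E'+E''$, where

$$V=-(K-cP)\Phi,\qquad E'=x-z+K\Phi,\qquad E''=\xi-cP\Phi.$$

Set $Z=[\![\nabla f(z)]\!]$ and $S=L([\![E']\!]+[\![E'']\!])$. Both are finite. Since $\|K\|_{\rm op}\le\eta/\lambda$,

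$$L[\![x-z]\!]+L[\![\xi]\!]\le S+2\theta\delta.\tag{10}$$

**Descent.** The array $V^t$ is determined by the past. Let $\varepsilon^t$ be the average sampling error at the points $z^t+V_i^t$. It has conditional mean zero and variance at most $\sigma^2/n$.

Write $\bar G=\nabla f(z)+\varepsilon+B$, and let $B_0=\frac1n\sum_i\nabla^2f_i(z)V_i$. We have $\|V\|\le2\eta\delta/\lambda$, so Taylor's theorem gives

$$|B_0|\le\Xi(c),\qquad[\![B-B_0]\!]\le S+\frac{2M\eta^2\delta^2}{\lambda^2},\qquad[\![\bar G]\!]\le Z+[\![B]\!]+\frac\sigma{\sqrt n}.\tag{11}$$

For $\tilde\eta L\le1/6$, smoothness yields

$$\mathbb Ef(z^{t+1})\le\mathbb E\Big[f(z^t)-\frac{\tilde\eta}4|\nabla f(z^t)|^2+\frac{3\tilde\eta}4|B^t|^2\Big]+\frac{3L\tilde\eta^2\sigma^2}{2n}.$$

Summing over $t$,

$$Z^2\le\frac{4\Delta}{\tilde\eta T}+\frac{6L\tilde\eta\sigma^2}n+3[\![B]\!]^2.\tag{12}$$

**The error $E''$.** Let $N_i^t=\hat g_i^t-\nabla f_i(x_i^t)$. We have $[\![\xi-c\hat g]\!]^2=\mathcal E(c)$ and $|\hat g_i-\Phi_i-N_i|\le L|x_i-z|$. By (10),

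$$L[\![E'']\!]\le\theta Z+L|c|\sigma+\theta(S+2\theta\delta)+L\sqrt{\mathcal E(c)}.$$

**The error $E'$.** Write $G=\Phi+N+R$. By (10), $[\![R]\!]\le S+2\theta\delta$. Let $b_j=\sum_{i>j}h_i(W)P$, so that $K=\eta b_0$ and $\|b_j\|_{\rm op}\le Ce^{-c_0\lambda j}/\lambda$. Lemma 8 and summation by parts give

$$E'^{\,t}=(\bar x^t-z^t)+\eta b_t\Phi^0+\eta\sum_{j=0}^{t-1}b_j(\Phi^{t-j}-\Phi^{t-j-1})-\eta\sum_{j=1}^th_j(W)P(N+R)^{t-j}.$$

Note that $\|\Phi^{t+1}-\Phi^t\|\le L\tilde\eta|\bar G^t|$. Use orthogonality of martingale differences for $N$, and Young's convolution inequality for the other sums. This gives

$$L[\![E']\!]\le C\Big[(L\eta+\theta^2)[\![\bar G]\!]+\frac{\theta\delta}{\sqrt{\lambda T}}+\frac{L\eta\sigma}{\sqrt\lambda}+\theta(S+2\theta\delta)\Big].$$

**Closing the estimates.** Add the two bounds and absorb $C\theta S$, taking $\theta_0$ small:

$$S\le C\Big[(L\eta+\theta^2)[\![\bar G]\!]+\theta Z+\theta^2\delta+\frac{\theta\delta}{\sqrt{\lambda T}}+L\sigma\Big(\frac\eta{\sqrt\lambda}+|c|\Big)+L\sqrt{\mathcal E(c)}\Big].\tag{13}$$

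Insert (13) into (11) and absorb $C\theta[\![B]\!]$, using $L\eta\le\theta$. Insert the resulting bound on $[\![B]\!]$ into (12) and absorb $C\theta^2Z^2$. This bounds $Z^2$ and $[\![B]\!]^2$ by the right side of the theorem.

Finally, Lemma 8 gives $[\![\nabla f(\bar x)]\!]\le Z+CL\eta[\![\bar G]\!]$, and (11) completes the proof. ∎

### A.4 Proof for Corollary 4

**(a)** Let $\Lambda=\frac1n\sum_{i,j}(K-cP)_{ij}(p_i-\bar p)(p_j-\bar p)^\top$. The vector in the definition of $\Xi(c)$ equals

$$\sum_{y,y'}\Lambda_{yy'}\nabla^2f^{(y)}\big(\nabla f^{(y')}-\nabla f\big).$$

Hence $\Xi(c)\le JL\delta|\Lambda|$. For $c=s$, Lemma 6(i) and $|p_i-\bar p|^2\le2$ give $\mathbb E|\Lambda|^2\le32v/n$.

**(b)** Let $p\in\mathbb R^n$ be the centered vector of first-class proportions. Take $c=p^\top Kp/p^\top p$, or $c=0$ if $p=0$. Then $\Lambda=0$ and $|c|\le\eta/\lambda$. Theorem 3 gives $O(1/(\eta T)+\eta^4)$.

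**(c)** Let $\tau=T^{-1/3}$. Fix a smooth compactly supported function $r$ with $r'=-1$ on $[0,1]$, and let $u'(x)=1+\frac12\sin x$. Start at the origin, with

$$f_i(x,y)=x^2/2+p_iu(x)+r(\tau y).$$

For $\rho=0$, the two coordinates evolve separately. Constants below may depend on $W,p,\beta,\mu$.

Suppose first that $\tilde\eta\le\tau$. By Lemma 8 and induction, the common value $y^t$ lies in $[0,\tilde\eta\tau t]\subseteq[0,1/\tau]$ for $t\le T$. So $|\nabla f(\bar x^t,y^t)|\ge\tau$ throughout.

Suppose now that $\tilde\eta>\tau$, so that $T^{-1/2}=O(\eta)$. Apply Section A.3 to the first coordinate with $c=0$. Then $Z=[\![z]\!]$ and

$$B_0=-\kappa\,u'(z)u''(z)=-\kappa/2+O(\eta|z|),\qquad\kappa=p^\top Kp/n.$$

Here $|\kappa|$ is a fixed positive multiple of $\eta$. By (11) and (13), $[\![B-B_0]\!]\le C(\eta Z+\eta^2)$.

Average $\bar G^t=z^t+B^t$ over $0\le t\le T-2$. The left side has modulus $|z^{T-1}|/(\tilde\eta(T-1))\le CZ$, because $|z^{T-1}|\le\sqrt TZ$. Hence $|\kappa|/2\le C(Z+\eta^2)$, and $Z=\Omega(\eta)$ for small $\eta_0$. Finally,

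$$[\![\bar x]\!]\ge Z-C\eta(Z+\eta)=\Omega(\eta)=\Omega(\tau).\qquad∎$$

### A.5 Proof for Corollary 5

As $\eta\to0$, we have $\Gamma=K+O(\eta^2)$. The gain therefore tends to

$$\sqrt{\frac n{n-1}}\;\frac{\operatorname{tr}K}{\big|K-\frac{\operatorname{tr}K}{n-1}P\big|}.$$

The denominator lies between $\|K\|_{\rm op}-\frac{\operatorname{tr}K}{n-1}$ and $(\|K\|_{\rm op}\operatorname{tr}K)^{1/2}$. So the limit diverges exactly when $\operatorname{tr}K/\|K\|_{\rm op}$ does, which is the stated criterion.

On the torus of side $N$ and dimension $D$, the eigenvalues are $w_k=1-\frac1D\sum_j\sin^2(\pi k_j/N)$, for integer vectors $k$ with $-N/2<k_j\le N/2$. Thus

$$a_k=\frac{\eta w_k}{1-w_k+\eta\ell w_k}\lesssim\frac\eta{|k|^2/N^2+\eta},$$

with a matching lower bound when $\max_j|k_j|\le N/4$. Summing over $k\neq0$ gives the values of $s$ in the table.

For $D=1,2,3,4$, the same summation gives the following orders for $q$:

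- When $\eta\to0$ first: $\eta^2n^3$, $\eta^2n$, $\eta^2n^{1/3}$ and $\eta^2\log n$.
- When $n\to\infty$ first: $\eta^{1/2}$, $\eta$, $\eta^{3/2}$ and $\eta^2\log\frac1\eta$.

In each case $s^2=o(q)$, so $v\asymp q$.

For $D\ge5$ and for expanders, $s\asymp\eta$ and $q\asymp\eta^2$. Moreover $\partial a_k/\partial w_k\ge\eta$, and at degree $d$ the variance of the $w_k$ tends to $1/(4d)$. Hence $v\asymp\eta^2$.

Theorem 2, with $n$ divisible by $4$ for the lower bounds, now gives the table. ∎
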